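# Uniform decay of entropy solutions on a star-shaped network with a nonlinear elastic string and local Kelvin–Voigt damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a star-shaped network made of one genuinely nonlinear elastic string and $N$ linear Kelvin–Voigt strings. The damping coefficients are measurable and comparable to $x^{\alpha_j}$, $0\le\alpha_j<1$, where $x$ is the distance to the junction. For all initial strains and velocities that are small in $L^\infty$, we construct a global entropy solution. Its energy norm, and the supremum of its strain and velocity on the elastic string, are at most $C(1+t)^{-\frac{3-2\alpha}{1-\alpha}}$, where $\alpha=\min\alpha_j$ and $C$ does not depend on the data. This uniform rate for the energy norm is optimal. The linear network has no uniform decay rate on the same set of data.

## 1. Introduction

We consider $N+1$ strings, $N\ge1$, joined at one point. The first is purely elastic and obeys a nonlinear stress law $\sigma$. The others are made of a linear Kelvin–Voigt material. The displacements satisfy
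$$
\left\{\begin{array}{ll}
\ddot u_0-[\sigma(u_0')]'=0&\text{in }(0,\ell_0)\times(0,\infty),\\
\ddot u_j-[u_j'+d_j\dot u_j']'=0&\text{in }(0,\ell_j)\times(0,\infty),\ j=1,\dots,N,\\
u_j(\ell_j,t)=0,\quad u_j(0,t)=u_0(0,t)&j=0,\dots,N,\\
\sigma(u_0'(0,t))+\sum_{j=1}^N(u_j'+d_j\dot u_j')(0,t)=0,\\
u(\cdot,0)=u^0,\quad \dot u(\cdot,0)=u^1.
\end{array}\right.\tag{1.1}
$$
Dots and primes denote derivatives in $t$ and $x$. With $\Sigma(e)=\int_0^e\sigma$, the energy is
$$
E(t)=\int_0^{\ell_0}\Big(\tfrac12\dot u_0^2+\Sigma(u_0')\Big)dx+\frac12\sum_{j=1}^N\int_0^{\ell_j}\big(\dot u_j^2+u_j'^2\big)dx .
$$
It is dissipated by viscosity in the strings $j\ge1$ and by shocks in the elastic string. These two mechanisms have been studied separately.

*Linear strings.* Chen, Liu and Liu [8] showed that a discontinuous local Kelvin–Voigt damping does not give exponential stability. For data in the domain of the generator, the energy norm then decays like $t^{-2}$ [17], which is optimal [1]. For a coefficient vanishing like $x^\alpha$, Liu and Zhang [18] obtained the exponent $\frac1{1-\alpha}$. Hassine [15] improved it to $\frac{2-\alpha}{1-\alpha}$ for the linear version of (1.1), and Han, Liu and Zhang [14] proved the same rate on an interval. Trees are treated in [3]. All these polynomial rates require regular data, because the junction reflects high frequencies almost completely.

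*Nonlinear strings.* Without damping, small smooth waves break [16]. Glimm and Lax [11] constructed entropy solutions on the line for small $L^\infty$ data and proved that periodic ones decay like $t^{-1}$; see also [5]. Breaking is prevented by viscosity on the whole string [13] and, for small smooth data, by a strictly dissipative boundary condition [12]. For boundary problems with shocks we refer to [2, 19], and to Coron, Ervedoza, Ghoshal, Glass and Perrollaz [9], who prove exponential decay of small $BV$ solutions when the boundary strictly contracts wave strengths. The junction in (1.1) is not of this kind: it is nonlocal in time, and its reflection coefficient tends to one at high frequency.

In this paper we determine the decay produced by the two mechanisms together. To our knowledge, solutions with shocks have not been studied before under local Kelvin–Voigt damping. We make the following assumptions.

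- **(A1)** For $j=1,\dots,N$, the function $d_j$ is measurable and $c\,x^{\alpha_j}\le d_j(x)\le Cx^{\alpha_j}$ on $(0,\ell_j)$, with $c>0$ and $\alpha_j\in[0,1)$.
- **(A2)** The function $\sigma$ is smooth near $0$, with $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma''(0)\ne0$.

We set
$$
\alpha=\min_j\alpha_j,\qquad \gamma=\frac{1-\alpha}{2-\alpha},\qquad p=1+\frac1\gamma=\frac{3-2\alpha}{1-\alpha}.
$$

Let $\mathcal V$ be the space of functions that are $H^1$ on each string, continuous at the junction and zero at the outer ends. Fix an interval $[-e_*,e_*]$ on which $\sigma'>0$ and $\sigma''\neq0$. An *entropy solution* is a function $u\in L^\infty(0,\infty;\mathcal V)$, with $\dot u\in L^\infty_tL^2_x$, $d_j^{1/2}\dot u_j'\in L^2_tL^2_x$ and $|u_0'|\le e_*$, that takes the initial data and satisfies
$$
\frac d{dt}\sum_{j=0}^N\int\dot u_j\psi_j+\int\sigma(u_0')\psi_0'+\sum_{j=1}^N\int(u_j'+d_j\dot u_j')\psi_j'=0\qquad\forall\,\psi\in\mathcal V,\tag{1.2}
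$$
together with $E(t)\le E(0)$ and, in the sense of distributions on the elastic string,
$$
\partial_t\big(\tfrac12\dot u_0^2+\Sigma(u_0')\big)-\partial_x\big(\sigma(u_0')\dot u_0\big)\le0 .
$$

**Theorem 1.1.** *Assume (A1) and (A2). There exist $\varepsilon,C>0$ such that, whenever $u^0\in\mathcal V$ and*
$$
\|(u^0)'\|_{L^\infty}+\|u^1\|_{L^\infty}\le\varepsilon,\tag{1.3}
$$
*system (1.1) has a global entropy solution satisfying, for all $t>0$,*
$$
E(t)^{1/2}+\|(u_0',\dot u_0)(t)\|_{L^\infty(0,\ell_0)}\le\frac C{(1+t)^{p}},\qquad \operatorname{TV}_{(0,\ell_0)}(u_0',\dot u_0)(t)\le\frac Ct .
$$

**Theorem 1.2.** *Assume (A1) and (A2). There exists $c>0$ such that, for every large $t$, there are data satisfying (1.3) for which every entropy solution has $E(t)^{1/2}\ge c\,t^{-p}$.*

**Remark 1.1.** The exponent $p=1+\frac{2-\alpha}{1-\alpha}$ is the sum of the exponents of Glimm–Lax and of Hassine. For a discontinuous coefficient it equals $3$. The nonlinearity is essential: if $\sigma(e)=e$, the supremum of $E(t)$ over the data (1.3) does not tend to zero (Remark 6.1). We do not claim uniqueness of entropy solutions.

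**Remark 1.2.** The exponent has a simple explanation. Shocks reduce a wave of length $h$ to amplitude $h/t$, while the junction absorbs it in time $h^{-\gamma}$. The longest surviving waves therefore have $h=t^{-1/\gamma}$ and amplitude $t^{-p}$. At this scale neither mechanism is a perturbation of the other. We treat it by an energy estimate in a thin tube around a ray.

The article is organized as follows. Section 2 describes the response of the viscoelastic strings. Section 3 constructs approximate solutions, and Section 4 estimates their variation. We prove Theorem 1.1 in Section 5 and Theorem 1.2 in Section 6.

Rescaling $x,t,u$ by a common factor and changing the sign of $u$ if necessary, we assume from now on that $\ell_0=\frac12$ and $\sigma''(0)>0$.

## 2. Response of the viscoelastic strings

In this section, integrals in $x$ are over the strings $j\ge1$, and $\mathcal V_1$ is the corresponding version of $\mathcal V$. The elastic string acts on them through the force $g(t)=\sigma(u_0'(0,t))$:
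$$
\frac d{dt}\int\dot u\psi+\int(u'+d\dot u')\psi'=g\,\psi(0)\qquad\forall\,\psi\in\mathcal V_1.\tag{2.1}
$$
Since $1/d\in L^1$, we have $\|\psi\|_\infty\le C\|d^{1/2}\psi'\|_2$ on $\mathcal V_1$. The Galerkin method therefore gives a unique finite-energy solution for each bounded $g$. Let $E_1$ be its energy. Differentiating $E_1+c\int(u\dot u+\frac12du'^2)$, with $c$ small, gives
$$
E_1(t)\le Ce^{-ct}E_1(0)+C\int_0^te^{-c(t-s)}g(s)^2ds.\tag{2.2}
$$
Functions of time are extended by zero to $t<0$, and a hat denotes the Laplace transform.

**Proposition 2.1.** *Under (1.3), the solution of (2.1) satisfies $\dot u(0,\cdot)=K*g+f_0$, where $K$ does not depend on the data, $f_0$ does not depend on $g$, and for some $\mu>0$*
$$
|K^{(n)}(t)|\le C_nt^{\gamma-1-n}e^{-\mu t},\qquad |f_0(t)|+t|\dot f_0(t)|+\Big|u^0(0)+\int_0^tf_0\Big|\le C\varepsilon e^{-\mu t}.\tag{2.3}
$$
*The function $\hat K$ is holomorphic in a region $\Omega=\{\operatorname{Re}\zeta>-c(1+|\operatorname{Im}\zeta|)\}$, where $|\hat K|\le C(1+|\zeta|)^{-\gamma}$. Moreover $\hat K(0)=0<\hat K'(0)$, $\operatorname{Re}\hat K(\zeta)>0$ for $\operatorname{Re}\zeta\ge0$ with $\zeta\ne0$, and*
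$$
\operatorname{Re}\hat K(i\lambda)\ge c|\lambda|^{-\gamma}\qquad(|\lambda|\ge1).\tag{2.4}
$$

*Proof.* We define $\varphi=\varphi_\zeta\in\mathcal V_1$ by
$$
\int\zeta\varphi\psi+(d+\zeta^{-1})\varphi'\psi'=\psi(0)\qquad\forall\,\psi\in\mathcal V_1,\tag{2.5}
$$
and put $\hat K(\zeta)=\varphi_\zeta(0)$. With $\Delta=\|d^{1/2}\varphi'\|_2$, testing with $\bar\varphi$ gives
$$
\zeta\|\varphi\|_2^2+\Delta^2+\zeta^{-1}\|\varphi'\|_2^2=\overline{\varphi(0)}.\tag{2.6}
$$
The form in (2.5), multiplied by $\zeta$, is Fredholm of index zero for $\zeta\notin(-\infty,-1/\|d\|_\infty]$. It is injective for $\operatorname{Re}\zeta\ge0$. Hence $\varphi_\zeta/\zeta$ is holomorphic near this half-plane. Its value $G_0$ at zero satisfies $\int G_0'\psi'=\psi(0)$, so $\hat K(0)=0$ and $\hat K'(0)=\|G_0'\|_2^2$. By (2.6), $\operatorname{Re}\hat K\ge\Delta^2>0$ on the rest of the half-plane.

Now let $|\zeta|$ be large, with $|\arg\zeta|\le3\pi/4$. On the $j$th string we use the boundary-layer width $\xi=|\zeta|^{-1/(2-\alpha_j)}$ from [15, 14], and put $\gamma_j=\frac{1-\alpha_j}{2-\alpha_j}\le\gamma$. The stress $\Theta=(d+\zeta^{-1})\varphi'$ satisfies $\Theta'=\zeta\varphi$ and $\|\Theta\|_{L^2(\xi,2\xi)}\le C\xi^{\alpha_j/2}\Delta$.

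Integrating by parts, we see that a smooth average of $\varphi$ over $(\xi,2\xi)$ is at most $C|\zeta|^{-1}\xi^{(\alpha_j-3)/2}\Delta=C\xi^{(1-\alpha_j)/2}\Delta$. The oscillation of $\varphi$ on $(0,2\xi)$ has the same bound, by Cauchy–Schwarz. Using $\Theta'=\zeta\varphi$ once more, we obtain
$$
\sup_{(0,2\xi)}|\varphi|\le C|\zeta|^{-\gamma_j/2}\Delta,\qquad\sup_{(0,2\xi)}|\Theta|\le C|\zeta|^{\gamma_j/2}\Delta.\tag{2.7}
$$
Since $\sum_j\Theta_j(0)=-1$, this gives $\Delta^2\ge c|\zeta|^{-\gamma}$, and (2.4) follows.

The third term in (2.6) is $o(\Delta^2)$. Indeed, for $x\ge|\zeta|^{\alpha_j-2}$ we have $|\zeta|d\ge c|\zeta|^{(1-\alpha_j)^2}$. For smaller $x$, the bound $|\varphi'|\le C|\zeta\Theta|$ and (2.7) give a contribution at most $C|\zeta|^{\gamma_j-1+\alpha_j}\Delta^2$. Consequently
$$
|\zeta|\|\varphi\|_2^2+\Delta^2\le C|\varphi(0)|\le C|\zeta|^{-\gamma/2}\Delta,
$$
and all these quantities are $O(|\zeta|^{-\gamma})$. The same argument for the homogeneous problem proves injectivity, so $\varphi_\zeta$ is holomorphic in a region $\Omega$.

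Next test (2.5) with $\omega^2\bar\varphi$ on the $j$th string, where $\omega=(x-\xi)_+/\xi$. Since $|\zeta|\xi^2=\xi^{\alpha_j}$, we get $\|\omega\varphi\|_2^2\le C\int(1+\omega)^{\alpha_j}|\varphi|^2$, and hence $\|\omega\varphi\|_2\le C\|\varphi\|_2$. The $L^1$ norm on that string is thus at most $C\xi^{1/2}\|\varphi\|_2$, so
$$
\|\varphi_\zeta\|_{L^1}\le C|\zeta|^{-1}.\tag{2.8}
$$

Finally, transform (2.1) and test with $\varphi_\zeta$. This gives the stated formula, with
$$
\hat f_0=\int u^1\varphi_\zeta-\zeta^{-1}\int(u^0)'\varphi_\zeta'.
$$
Thus $|\hat f_0|\le C\varepsilon(1+|\zeta|)^{-1}$ in $\Omega$, and $\hat f_0(0)=-u^0(0)$. Inversion along rays in $\Omega\cap\{\operatorname{Re}\zeta<0\}$ gives (2.3). For $f_0$ and $t<1$, the contour is taken to pass to the right of the origin at distance $1/t$. ∎

The characteristic function of the linear network is
$$
\mathcal D(\zeta)=\zeta^{-1}\big[1+\hat K-(1-\hat K)e^{-\zeta}\big].
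$$
By Proposition 2.1 it has no zero in $\operatorname{Re}\zeta\ge0$. The operator $\mathcal L=(1+\partial_t)\mathcal D(\partial_t)$ is convolution with a finite measure on $[0,\infty)$ whose density for $t>2$ is $O(e^{-\mu t})$. We call $\Phi_r=r^{-1}\Phi(\cdot/r)$ a *bump of scale $r$* when $\Phi$ ranges over a bounded set of smooth functions supported in $[0,2]$.

**Lemma 2.2.** *The operator $\mathcal L$ has a convolution inverse $G$ supported in $[0,\infty)$. For $0<r\le1$ and every $n$,*
$$
\int(1+r^\gamma s)^n|G*\Phi_r(s)|\,ds\le C_nr^{-\gamma}.
$$

*Proof.* With $R=(1-\hat K)/(1+\hat K)$,
$$
\hat G=\frac{\zeta}{(1+\zeta)(1+\hat K)}\sum_{m\ge0}R^me^{-m\zeta}.
$$
In the right half-plane $|R|\le1$, so $|\hat G|\le C(1+1/\operatorname{Re}\zeta)$. This gives the support property.

Decompose $\hat G(i\lambda)\hat\Phi(ir\lambda)$ dyadically in $\lambda$. The part near zero is smooth and contributes $O(1)$. For $|\lambda|\sim\Lambda\ge1$, (2.4) and Cauchy's estimates give $|R|\le1-c\Lambda^{-\gamma}$ and $|\partial_\lambda^kR|\le C_k\Lambda^{-\gamma-k}$ for $k\ge1$. Hence
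$$
|\partial_\lambda^kR^m|\le C_k\Lambda^{-k}e^{-cm\Lambda^{-\gamma}}.
$$
For every $n'$, the inverse transform of the corresponding term is therefore bounded by
$$
Ce^{-cm\Lambda^{-\gamma}}(1+r\Lambda)^{-n'}\Lambda(1+\Lambda|s-m|)^{-n'}.
$$
Integrating against the weight and summing in $m$ gives $C\Lambda^\gamma(1+r\Lambda)^{\gamma n-n'}$. The sum over dyadic $\Lambda$ is $O(r^{-\gamma})$. ∎

## 3. Approximate solutions

On the elastic string put $e=u_0'$ and $v=\dot u_0$, so that
$$
\dot e=v',\qquad\dot v=\sigma(e)'.\tag{3.1}
$$
Let $\mathsf c=\sqrt{\sigma'(e)}$ and $\phi=\int_0^e\mathsf c$. The Riemann invariants $w=\phi-v$ and $z=\phi+v$ travel with speeds $\mathsf c$ and $-\mathsf c$. We write $U=(w,z)$.

Extend $e$ evenly and $v$ oddly to $1$-periodic functions on $\mathbb R$. Then $z(x)=w(-x)$, and (3.1) holds away from the integers. At each integer, $v$ jumps from $-f$ to $f$, where $f$ is the velocity of the junction.

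We use front tracking; see [6, 4] for the method. A right-going wave has *strength* $\beta=w(x+)-w(x-)$. It is a rarefaction if $\beta>0$, and $z$ is then constant across it. It is a shock if $\beta<0$, and the jump of $z$ is then $\beta^3$ times a smooth function of $\beta$ and of one adjacent state. A left-going wave has the strength of its mirror image. The *total strength* of a set of fronts is $\sum|\beta|$, and its *net strength* is $\sum\beta$.

When two waves interact, let $\iota$ be the sum, over both families, of the absolute change in net strength. The classical estimates in Riemann invariants [10, 11] read
$$
\iota\le C|\beta\beta'|(|\beta|+|\beta'|)\ \text{ (same family)},\qquad \iota\le C|\beta\beta'|(\beta^2+\beta'^2)\ \text{ (opposite families)}.\tag{3.2}
$$
To see the second, equate the total jumps of $w$ before and after the crossing. The changes $\iota_1,\iota_2$ of the two strengths then satisfy $\iota_1\le C|\beta||\beta'|^3+C\beta'^2\iota_2$, and symmetrically. A reflection at the junction, while $f$ is constant, is a crossing with the mirror image after a constant shift of $v$. We count it as an interaction, so right-going fronts continue through the integers.

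**The scheme.** Fix a horizon $T$ and a small $\delta$ with $1/(2\delta)\in\mathbb N$. The construction is periodic and symmetric.

1. Replace the data by their averages on cells of length $\delta$, and solve the Riemann problems.
2. Set $g=\sigma(e(0+,\cdot))$. Take $f=0$ on $[0,\delta)$ and $f=(K*g+f_0)(n\delta)$ on $[n\delta,(n+1)\delta)$, $n\ge1$. Each jump $[f]$ *emits* a wave of strength $2[f]+O(|[f]|^3)$.
3. Solve each interaction exactly. An outgoing wave is a single front if an incoming front belongs to its family. All other new rarefactions are split into fronts of strength at most the current *accuracy*, which is initially $\delta$.
4. At each time $2^k\ge\delta/100$, lower the accuracy to some $\delta_k\le\delta/(1+N_k)$, where $N_k$ is the current number of fronts per period. Split all rarefaction fronts accordingly. We call this a *refinement*.

Each front moves at a speed strictly between the characteristic speeds of its two states. For a shock, this speed differs from the exact one by at most the accuracy. As usual, this freedom is used to make all interactions binary and distinct from emissions and refinements. Two rarefaction fronts of the same family never meet.

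Put $l(t)=\min(t/2,1)$ and $\mathsf A(t)=\sup_x|w(x,t)|$. Let $\mathsf V(t)$ be the largest total strength of the fronts meeting a segment of the form
$$
[x,x+l(t)]\times\{t\}\qquad\text{or}\qquad\{x\}\times[t-l(t),t].
$$
For $t\le\delta/5$ there is no interaction, and $\mathsf A+\mathsf V\le C\varepsilon$.

Until the proof of Theorem 1.1, we assume that $\mathsf A\le\eta$ and $\mathsf V\le V_*$ up to the time considered. The constant $V_*$ will be fixed in that proof, and $\eta$ is small in terms of $V_*$. Constants $C$ may depend on $V_*$, but not on $T$ or $\delta$. A *box* is a rectangle $[x,x+l(s)]\times[s-l(s),s]$.

**Lemma 3.1.** *In a box where $|w|,|z|\le A\le\eta$, we have $\sum\iota\le CA^2$.*

*Proof.* Cut the box along the integer lines. The reflections contribute $O(A^2)$, by (3.2). In each piece, the total strength that enters, leaves, or is present at any time is $O(1)$.

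Glimm's potential is the sum of $|\beta\beta'|$ over approaching pairs. It increases by at most $C|\beta|$ when a front enters, and decreases by at least $\frac12|\beta\beta'|$ at an interaction. Hence $\sum|\beta\beta'|\le C$. It follows that $\sum\iota\le CA$, and that crossings contribute $O(A^2)$.

When a shock meets a rarefaction of its own family, the total strength drops by at least $\min(|\beta|,|\beta'|)$. The sum of these minima is therefore $O(1)$, and such interactions also contribute $O(A^2)$.

When two shocks merge, $P=\sum|\beta|^3$ increases by at least $|\beta\beta'|(|\beta|+|\beta'|)$. By the preceding bounds, all other interactions together decrease $P$ by $O(A^2)$. So do the exits, and the boundedly many refinements in the box. Since $P\le CA^2$, mergers contribute $O(A^2)$ as well. ∎

The scheme is well defined as long as these bounds hold, by the following argument (compare [4]). Suppose that interactions accumulate at a time $t^*$. By Lemma 3.1 only finitely many of them split a rarefaction, so the number of fronts per period is eventually constant. Their limiting positions form a discrete set. An interaction at time $t^*-\tau$ produces two fronts of opposite families, whose continuations end at a distance between $\tau$ and $4\tau$ from each other. This is impossible for small $\tau$.

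Within a box, a front crosses opposite fronts of total strength $O(1)$. By (3.2), every rarefaction front thus has strength at most $C_T$ times the current accuracy. The error at a front in the Rankine–Hugoniot relations, or in the production of any smooth entropy, is then at most $C_T\delta|\beta|$.

We write $o_\delta$ for a quantity that tends to zero with $\delta$, uniformly on $[0,T]$. The total strength per period at time $s$ is $O(1+\min(s^{-1},\delta^{-1}))$. Integrating in time shows that the errors have mass $o_\delta$ per period. Likewise, for $t\ge\delta/5$, they have mass $l(t)o_\delta$ in a strip of width $O(l(t))$ and height $t$.

## 4. Decay of the total variation

Fix $t\in[\delta/5,T]$ and write $l=l(t)$. We say that **(H)** holds with constants $A,V$ if
$$
\begin{gathered}
\mathsf A(s)\le A,\quad\mathsf V(s)\le V\quad(t/100\le s\le t),\qquad \mathsf A(s)\le Ae^{\mu(t/50-s)/2}\quad(s\le t/100),\\
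A\le V\le V_*,\qquad A(1+t)\le\eta,\qquad\varepsilon e^{-\mu t/100}\le A^2.
\end{gathered}
$$
In our applications $A$ has a positive lower bound on $[0,T]$, and $\delta$ is chosen last. We therefore assume that every $o_\delta$ is at most $\min(A^4,\varepsilon)$, and absorb it in the other errors.

**Lemma 4.1.** *Under (H), on $[t/8,t]$ we have*
$$
|f|\le CA,\qquad|f(s)-f(s')|\le CA|s-s'|^\gamma+CA^2.
$$
*The variation of $f$ on a subinterval of length $l$ is at most $CA^\gamma V^{1-\gamma}$.*

*Proof.* For $s\ge t/50$ and $y\ge0$, (H) gives $|g(s-y)|\le CAe^{\mu y/2}$. Split $K$ smoothly at $y=r\le1$. The first part has $L^1$ norm $O(r^\gamma)$. The convolution of $g$ with the second part has derivative $O(Ar^{\gamma-1})$.

For $|s-s'|\le1$, the choice $r=|s-s'|$ gives the modulus of continuity. For small $r/l$, the variation of $K*g$ is at most $C(r^\gamma V+r^{\gamma-1}Al)$, and we take $r=clA/V$.

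The function $f_0$ contributes $O(A^2)$. The relevant sampling times lie in $[t/16,t]$, sampling does not increase variation, and the first jump of $f$ is $O(A)$. ∎

**Lemma 4.2.** *Assume (H), and let $0<\tau\le\min(2,t/8)$. For each $x$ there is $t'=t-\tau+O(A\tau)$ such that*
$$
|w(x,t)-w(x-\tau,t')|\le CA^2+C\sup_{[t-2\tau,t]}|f|.
$$

*Proof.* Draw a curve backward from $(x,t)$ with speed one. Whenever it meets a right-going front, let it run alongside without crossing. It can be trapped between two such fronts only at the centre of a fan, and we then let it pass through that centre. It reaches the abscissa $x-\tau$ at a time $t'=t-\tau+O(A\tau)$.

Consider the triangle bounded by this curve, by $[x-\tau,x]\times\{t\}$ and by $\{x-\tau\}\times[t',t]$. Up to the stated error, the net right-going strengths on the two straight sides are
$$
w(x,t)-w(x-\tau,t)\qquad\text{and}\qquad w(x-\tau,t')-w(x-\tau,t).
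$$
They differ only through interactions, emissions, and refinements on the curve. Interactions contribute $O(A^2)$ by Lemma 3.1. The emitted strengths telescope to $O(\sup|f|+A^2)$ on each integer line. Refinements contribute $o_\delta$. ∎

The next proposition adapts the spreading of rarefaction waves, due to Glimm and Lax [11] (see also [7]), to the presence of the junction.

**Proposition 4.3.** *Assume (H).*

*(i) If $t/2\le a<b\le t$, $b-a\le r\le l$ and $l/8\le\tau\le t/8$, then*
$$
w(x,a)-w(x,b)\le C\frac r\tau+C\frac\tau l\Big(A(r+A^2\tau)^\gamma+A^2\Big).\tag{4.1}
$$

*(ii) With a constant $C_0$ that depends only on $\sigma$,*
$$
\mathsf V(t)\le C_0\frac lt+C\frac tlA^\gamma V^{1-\gamma}.\tag{4.2}
$$

*Proof.* We use $x$ as the evolution variable. A *bundle* is the set of right-going fronts that meet a vertical segment $\{x\}\times I$, where both ends of $I=[a,b]$ lie on right-going rarefaction fronts. Let $S$ be its net strength.

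We follow the bundle towards decreasing $x$. At each event we replace its fronts by their right-going predecessors, and discard any shocks outside the first and last rarefaction. If no rarefaction remains, we set $S=0$. Discarding shocks increases $S$ and shortens $I$. Undoing a refinement does not decrease $S$. Thus, going backward, $S$ loses at most $\iota$ at an interaction, and at most the net strength emitted during $I$ at an integer.

Let $\nu=\sigma''(0)/4>0$, and define the weighted length
$$
\rho(x)=\int_{I}\Big(1+\frac\nu2\big(v+\sigma(e)\big)\Big)ds=(1+O(A))|I|.
$$
By (3.1), $(v+\sigma)'=\partial_t(e+v)$. Between events, therefore, $\rho'=\Xi(U(b))-\Xi(U(a))$, up to $C_T$ times the accuracy, where
$$
\Xi=\frac\nu2(e+v)+\frac1{\mathsf c}\Big(1+\frac\nu2(v+\sigma)\Big).
$$
Since $1/\mathsf c=1-\nu(w+z)+O(|U|^2)$, we have $\Xi=1-\nu w+O(|U|^2)$, with a smooth remainder. The weight was chosen to cancel the linear term in $z$. Left-going fronts change $w$ only to third order, so with the same discretization error
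$$
\rho'=\nu S+O\big(A|U(a)-U(b)|\big)+O\Big(A^2\sum_{I}|\beta|\Big).\tag{4.3}
$$
At an integer, the jump of $v$ changes $\rho$ by $O(A\rho)$. The cumulative effect is a factor close to one, because $A(1+t)\le\eta$.

*(i)* Start from the fronts that meet $\{x\}\times[a,b]$, and discard the outer shocks. The resulting bundle has $S\ge w(x,a)-w(x,b)-CA^2$. Follow it backward over a distance $\tau$, stopping earlier if $S\le0$.

By (4.3), $\rho'\ge\nu S-CA^2$. Hence the length of the bundle stays below $C(r+A^2\tau)$. Lemmas 3.1 and 4.1 then bound the total loss of $S$ by the second term in (4.1). If we stopped early, this proves (4.1). Otherwise, $\rho(x-\tau)\ge0$ gives $\min S\le Cr/\tau+CA^2$, and (4.1) follows again.

*(ii)* Consider a segment $\{x\}\times[t-l,t]$, and choose a refinement time $2^k\in(t/8,t/4]$. After time $2^k$, the right-going ancestors of the fronts on this segment lie in a tube covered by $Ct/l$ boxes. In that tube, $\sum\iota$ and the total emitted strength are at most
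$$
\mathcal N=C(t/l)A^\gamma V^{1-\gamma}.
$$

Call a rarefaction front *old* if it descends, through rarefaction fronts, from one present just before time $2^k$. The other right-going rarefactions on the segment have total strength at most $C\mathcal N$. Group the old ones by their ancestor. Since order is preserved, the groups span disjoint bundles, with net strengths $S_1,\dots,S_m$ and $m\le C_TN_k$.

The two ends of each bundle come from a single point at time $2^k$. All shocks between them were therefore created later, and have total strength at most $C\mathcal N$. Thus the right-going rarefactions on the segment have total strength at most $\sum S_i+C\mathcal N$.

Follow these bundles backward over the distance $t/8$. They remain disjoint and later than $2^k$, and $\sum S_i$ loses at most $C\mathcal N$. Summing (4.3) gives
$$
\sum\rho_i'\ge\nu\sum S_i-CA-C_Tm\delta_k.
$$
The last term is $o_\delta$ by the choice of $\delta_k$; this is the purpose of the refinements. Since $\sum\rho_i\le2l$ at the start and $\sum\rho_i\ge0$ at the end, we obtain
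$$
\sum S_i\le\frac{32\,l}{\nu t}+C\mathcal N.
$$

The net right-going strength on the segment is $O(A)$, so the shocks obey a bound of the same form. Left-going fronts are covered by symmetry. Finally, the right-going fronts on a horizontal segment of length $l/2$ at time $t$ come from the vertical segment of length $l$ below its left end, up to a total strength $C\mathcal N$. This proves (4.2). ∎

## 5. Existence and polynomial stability

We first control the amplitude on bounded time intervals.

**Proposition 5.1.** *Let $\theta\in(0,1)$ and $T_0>0$. Let $A$ be small enough, and then $\varepsilon$ small enough. If (H) holds at a time $t\le T_0$ and $\mathsf A\le A$ on $[0,t]$, then $\mathsf A(t)\le\theta A$.*

*Proof.* Since $\operatorname{Re}\hat K(i\lambda)\ge0$, we have $\int_0^sg\,(K*g)\ge0$. The energy of the elastic string at time $s\le t$ is therefore at most
$$
C\varepsilon^2-\int_0^sgf+o_\delta\le C_{T_0}\varepsilon.
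$$
Testing $\dot v=\sigma(e)'$ with $1-2x$ on $(0,\frac12)$ gives $|\int_0^sg|\le C_{T_0}\varepsilon^{1/2}$. Split $K$ at $r=\varepsilon^{1/2}$ and integrate the second part by parts. This yields $\sup|f|\le C_{T_0}\varepsilon^{\gamma/2}$.

The energy inequality on a backward trapezoid, with the flux $2gf$ on each integer line, now gives
$$
\int_{x-l}^{x+l}|U(y,t)|^2dy\le C_{T_0}\varepsilon^{\gamma/2}\,l.\tag{5.1}
$$
On the other hand, Lemma 4.2 and (4.1) with $\tau=l/8$ show that, for $0<x_2-x_1\le Al$,
$$
w(x_2,t)-w(x_1,t)\le C\frac{x_2-x_1}l+CA^{1+\gamma}+C_{T_0}\varepsilon^{\gamma/2}.
$$
If $|w(x,t)|>\theta A$, it follows that $|w(\cdot,t)|\ge\theta A/2$ on an interval of length $c\theta Al$ on one side of $x$. For small $\varepsilon$, this contradicts (5.1). ∎

For large times we assume (H) with
$$
A=(M_1/t)^p,\qquad V=M_2/t,\qquad M_1\ge8,\tag{5.2}
$$
and define $h$ by $A=h^{1+\gamma}$, that is, $h^\gamma=M_1/t$. In the next two statements $t$ is large in terms of $M_1$ and $M_2$, and the constants $C,c$ are independent of $M_1$ and $M_2$. The first statement says that the junction has already removed the waves much longer than $h$.

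**Lemma 5.2.** *For every bump of scale $r\in[h,1]$,*
$$
|\Phi_r*g(s)|\le CA(h/r)^{1+\gamma}\qquad(t/4\le s\le t).\tag{5.3}
$$
*Consequently $|f|\le CAh^\gamma$ on $[t/2,t]$. Moreover, let $\psi$ be a fixed smooth cutoff, dilated to width $Lh$ and supported in $[t/2,t]$, where $2\le L\le1/h$. Then*
$$
|\psi\,(K*g)-K*(\psi g)|\le CAh^\gamma L^{-1}\log L\qquad\text{on }\operatorname{supp}\psi.\tag{5.4}
$$

*Proof.* By (3.1), the forms $v\,dx+\sigma\,dt$ and $du_0=e\,dx+v\,dt$ are closed, up to $o_\delta$. Integrate them along the broken line from $(0,s-1)$ through $(\frac12,s-\frac12)$ to $(0,s)$. With $u_0(0,s)=u^0(0)+\int_0^sf$, we obtain
$$
\int_{s-1}^sg+u_0(0,s)+u_0(0,s-1)=\int_0^1(\sigma(e)-e)(x,s-1+x)\,dx+o_\delta.
$$
In view of (2.3), this reads $\mathcal D(\partial_t)g=F$, with $|F|\le CA^2$ on $[t/16,t]$.

Let $\chi$ vanish before $t/16$ and equal one after $t/8$, with $|\dot\chi|\le C/t$. Up to time $t$,
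$$
\mathcal L(\chi g)=(1+\partial_t)(\chi F)+F_1,\qquad F_1=[\mathcal L,\chi]g-\dot\chi F,
$$
and $|F_1(s)|\le C(A/t)e^{-c(s-t/8)_+}$. Convolve with $G*\Phi_r$ and apply Lemma 2.2. For $s\in[t/4,t]$ this gives
$$
|\Phi_r*g(s)|\le Cr^{-1-\gamma}A^2+C_nA(r^\gamma t)^{-1}\big((r^\gamma t)^{-n}+e^{-ct}\big).
$$
Since $r^\gamma t\ge(r/h)^\gamma$, (5.3) follows on taking $n\ge1/\gamma$.

Now decompose $K$ into dyadic pieces on $(0,1)$ and unit pieces beyond. By (2.3), the piece at scale $r$ is $r^\gamma$ times a bump. Its contribution to $K*g$ on $[t/2,t]$ is at most
$$
CAr^\gamma\min\{1,(h/r)^{1+\gamma}\}.
$$
The unit pieces contribute $O(A^2)$ in total. Summing gives the bound on $f$.

The kernel in (5.4) is $K(y)(\psi(s)-\psi(s-y))$. At scales $r\le CLh$, each piece gains a factor $r/(Lh)$. At larger scales, $\psi(s-y)=0$. The sum is therefore at most a constant times
$$
\frac A{Lh}\sum_{r\le h}r^{1+\gamma}+\sum_{h<r\le CLh}\frac{Ah^\gamma}L+Ah^{1+\gamma}\sum_{r>CLh}r^{-1}+A^2,
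$$
which gives (5.4). ∎

**Proposition 5.3.** *Let $\theta\in(0,1)$. If $M_1$ is large enough, then for every $M_2$ there is $T_0$ such that (H) and (5.2) at a time $t\ge T_0$ imply $\mathsf A(t)\le\theta A$.*

*Proof.* Here $o(1)$ refers to $t\to\infty$, with the other parameters fixed. Write $w_\pm(s)=w(0\pm,s)$.

*Step 1: a one-sided bound.* Fix $\kappa\in(0,1)$. Apply (4.1) with $r=\kappa h$ and $\tau=\kappa^{(1-\gamma)/2}h^{-\gamma}$. For large $t$,
$$
w_+(a)-w_+(b)\le C\kappa^{\frac{1+\gamma}2}A\qquad(t/2\le a<b\le t,\ b-a\le\kappa h).\tag{5.5}
$$

Take $\kappa$ small and $L=\kappa^{-(1+3\gamma)/2}$. Fix $s_0\in[t-3,t-\frac12]$, and let $n_0=\lfloor t/4\rfloor$. Choose a smooth function $0\le\psi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $0\le n\le n_0$ put
$$
\psi_n(s)=\psi\Big(\frac{s-s_0+n_0-n}{Lh}\Big),\qquad Y_n=\frac{\|\psi_nw_+\|_2}{Ah^{1/2}},\qquad \tilde Y_n=\frac{\|\psi_nw_-\|_2}{Ah^{1/2}}.
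$$
These numbers measure the energy in a tube around a ray, after and before each reflection. They are at most $2L^{1/2}$.

*Step 2: travel along the elastic string.* Entropy pairs $(H,Q)$ of (3.1) are characterized by $Q_w=\mathsf cH_w$ and $Q_z=-\mathsf cH_z$. Solve the linear Goursat problem
$$
2\mathsf cH_{wz}+\mathsf c_zH_w+\mathsf c_wH_z=0,\qquad H(w,0)=w^2,\quad H(0,z)=0,
$$
and take $Q(0,0)=0$. On the line $w=0$, $H_w$ solves a homogeneous linear differential equation with zero data, so it vanishes. Hence both $H$ and $Q$ equal $w^2(1+O(|U|))$.

The entropy production of a weak shock is
$$
\tfrac1{12}(\nabla\lambda\cdot\mathbf r)\,D^2H(\mathbf r,\mathbf r)\,\beta^3+O(\beta^4).
$$
Here $\lambda$ is the characteristic speed, $\mathbf r$ is the tangent to the wave curve parametrized by $\beta$, and the Hessian is taken in $(e,v)$. At the origin, $D^2H=2\,dw^2$. The production is therefore negative at right-going shocks, and is $O(A^3|\beta|)$ at left-going shocks.

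Test $\partial_tH+\partial_xQ$ with $\psi_n(s-x)^2$ on $0<x<x_1\le1$, and divide by $A^2h$. Put
$$
Y(x)=\frac{\|\psi_n(\cdot-x)w(x,\cdot)\|_2}{Ah^{1/2}}.
$$
Since $|H-Q|\le CAw^2$, the derivative of the cutoff contributes at most $Ch^\gamma L^{-1/2}\sup_xY(x)$. The shocks contribute at most $Ch^\gamma V$. Replacing $Q$ by $w^2$ on the two sides costs $CAL$. We obtain first $\sup_xY(x)\le Y_n+o(1)$, and then
$$
\tilde Y_{n+1}^2\le Y_n^2+h^\gamma\big(CL^{-1/2}Y_n+o(1)\big).\tag{5.6}
$$

*Step 3: reflection at the junction.* We have
$$
w_+^2-w_-^2=-4\phi f=-4g\,(K*g)+O(A^3).
$$
By (5.4), Plancherel's theorem and (2.4),
$$
\int\psi_n^2g\,(K*g)\ge c(\kappa h)^\gamma\int_{1\le|\lambda|\le1/(\kappa h)}|\widehat{\psi_ng}(i\lambda)|^2d\lambda-CAh^{\gamma+\frac12}\frac{\log L}{L^{1/2}}\|\psi_ng\|_2.
$$
Put $W=\psi_nw_+$. By Lemma 5.2, $\|\psi_ng-W\|_2=o(Ah^{1/2})$. The frequencies $|\lambda|\le1$ contribute at most $C(ALh)^2=o(A^2h)$ to $\|W\|_2^2$. The frequencies $|\lambda|\ge1/(\kappa h)$ contribute at most $C\sup_{0<y\le\kappa h}\|W-W(\cdot+y)\|_2^2$.

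To estimate this quantity, let $B=W|W|$. Since $B-B(\cdot+y)$ has integral zero, its $L^1$ norm is twice that of its positive part. The bound (5.5) also holds for $W$, so
$$
\|W-W(\cdot+y)\|_2^2\le2\|B-B(\cdot+y)\|_1\le C\kappa^{\frac{1+\gamma}2}A\|W\|_1\le C\kappa^{\frac{1+\gamma}2}L^{1/2}Y_nA^2h.
$$
Collecting these estimates gives
$$
Y_n^2\le\tilde Y_n^2-c\kappa^\gamma h^\gamma\Big(Y_n^2-C\kappa^{\frac{1+\gamma}2}L^{1/2}Y_n\Big)+h^\gamma\Big(C\frac{\log L}{L^{1/2}}Y_n+o(1)\Big).\tag{5.7}
$$

*Step 4: iteration.* Let $\vartheta=c\kappa^\gamma h^\gamma/4$. By (5.6), (5.7) and Young's inequality,
$$
(1+2\vartheta)Y_{n+1}^2\le(1+\vartheta)Y_n^2+\vartheta Z,
$$
where, by the choice of $L$,
$$
Z=C\big(\kappa^{1+\gamma}L+\kappa^{-2\gamma}L^{-1}\log^2L\big)+o(1)\le C\kappa^{\frac{1-\gamma}2}\log^2L+o(1).
$$
Since $n_0h^\gamma\ge M_1/5$, it follows that
$$
Y_{n_0}^2\le Z+4L\exp(-c\kappa^\gamma M_1).
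$$
This is as small as we wish if we choose first $\kappa$, then $M_1$, and then $T_0$.

Let $\theta'>0$, and suppose that $|w_+(s_0)|\ge\theta'A$. Apply (5.5) with a number $\kappa'$, depending only on $\theta'$, in place of $\kappa$. It shows that $|w_+|\ge\theta'A/2$ on an interval of length $\kappa'h$ on one side of $s_0$. Then $Y_{n_0}^2\ge\kappa'\theta'^2/4$, which the choices above exclude.

Thus $|w_+|\le\theta'A$ on $[t-3,t-\frac12]$. Lemma 4.2, with $1\le\tau\le2$, and Lemma 5.2 give $\mathsf A(t)\le(\theta'+o(1))A$. We take $\theta'=\theta/2$. ∎

**Proof of Theorem 1.1.** Resolving the events at a single time multiplies bounds $A\le V$ for $\mathsf A$ and $\mathsf V$ by at most a constant $C_1\ge1$. This follows from (3.2) and from $|f|\le CA$, and $C_1$ does not depend on $V_*$. We fix $V_*=C_1C_0$, and claim that
$$
\begin{aligned}
&\mathsf A(t)\le A_1,&&\mathsf V(t)\le2C_0\,l(t)/t&&(t\le T_0),\\
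&\mathsf A(t)\le(M/t)^p,&&\mathsf V(t)\le M'/t&&(T_0<t\le T).
\end{aligned}\tag{5.8}
$$
The constants are chosen in the following order.

1. Take $M$ so large that Proposition 5.3 applies with $M_1=100C_1M$ and $\theta=(100C_1)^{-p}$.
2. With $M_2=100C_1M'$, (4.2) and (5.2) give $t\mathsf V(t)\le C_0+CM^{1+\gamma}M'^{1-\gamma}$. Take $M'\ge2C_0$ so large that this is at most $M'$.
3. Take $T_0$ large enough for Proposition 5.3, and for the conditions in (H) that involve $\mu$, $\eta$, $V_*$ and $A\le V$.
4. Take $A_1\le(M/T_0)^p$ so small that Proposition 5.1 applies with $A=C_1A_1$ and $\theta=1/C_1$, and that the last term of (4.2), with $V=V_*$, is at most $C_0l/t$ for $t\le T_0$.
5. Take $\varepsilon$ small. Finally, given $T$, take $\delta$ small.

The bounds (5.8) hold up to time $\delta/5$. Suppose that they hold on $[0,t^*)$. By Section 3 the scheme continues slightly beyond $t^*$, with bounds at most $C_1$ times larger. At these times (H) holds: with $A=C_1A_1$ and $V=V_*$ if $t\le T_0$, and with (5.2) otherwise. Propositions 4.3, 5.1 and 5.3 restore (5.8). Hence (5.8) holds up to $T$, with constants independent of $T$, $\delta$ and the data.

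Now let $T\to\infty$ and $\delta\to0$. On compact subsets of $t>0$, the approximations have bounded variation in $x$ and are Lipschitz in $t$ with values in $L^1$. By Helly's theorem, a subsequence converges in $L^1(0,\frac12)$ for every $t>0$. We may also assume that the forces converge weak-$*$ to some $g$. Then the boundary velocities converge, boundedly and pointwise, to $f=K*g+f_0$.

Since the discretization errors vanish, the limit $(e,v)$ solves (3.1) with the given data, with stress $g$ and velocity $f$ at $x=0$, and with velocity zero at $x=\frac12$. It satisfies the local energy inequality, and its energy at time $t$ is at most its initial energy minus $\int_0^tgf$.

Put $u_0=u_0^0+\int_0^tv$, and define $u_1,\dots,u_N$ by (2.1). By Proposition 2.1 the displacements agree at the junction. Adding the two weak formulations gives (1.2), and adding the two energy balances gives $E(t)\le E(0)$.

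The estimates on the elastic string follow from (5.8). They include $|g(t)|\le C(1+t)^{-p}$, so (2.2) gives $E_1(t)\le C(1+t)^{-2p}$. ∎

## 6. Optimality of the decay rate

**Proof of Theorem 1.2.** Let $\lambda\in2\pi\mathbb N$ be large. Put $\zeta=i\lambda$ and $a=\lambda/(\zeta+2\hat K(\zeta))$, so that $|a|\to1$ as $\lambda\to\infty$. Define a complex test function $\Psi\in\mathcal V$ by $\Psi=a\varphi_\zeta$ on the viscoelastic strings and
$$
\Psi_0(x)=\sin\lambda x+a\hat K(\zeta)(1-2x)\cos\lambda x.
$$
Then $\Psi_0'(0)=a\zeta$ and $\Psi_0''+\lambda^2\Psi_0=4a\hat K(\zeta)\lambda\sin\lambda x$.

For an entropy solution $u$, set
$$
m(t)=\sum_{j=0}^N\int(\dot u_j+\zeta u_j)\Psi_j+\sum_{j=1}^N\int d_ju_j'\Psi_j'.
$$
An integration by parts on the elastic string, together with (2.8) and the bounds preceding it, gives $|m|\le CE^{1/2}$ uniformly in $\lambda$.

By (1.2) and (2.5), the junction terms cancel in the derivative of $m$, and
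$$
\dot m-\zeta m=4a\hat K(\zeta)\int_0^{1/2}\lambda\sin(\lambda x)\,u_0\,dx-\int_0^{1/2}\big(\sigma(u_0')-u_0'\big)\Psi_0'\,dx.
$$
Integrating the first term by parts and using $E(t)\le E(0)$, we get
$$
|\dot m-i\lambda m|\le C\lambda^{-\gamma}E(0)^{1/2}+C\lambda E(0).\tag{6.1}
$$

Take $u^0=0$, $u^1_0=\lambda^{-1-\gamma}\sin\lambda x$, and $u^1_j=0$ for $j\ge1$. These data satisfy (1.3) for large $\lambda$, and $m(0)=(\frac14+o(1))\lambda^{-1-\gamma}$. By (6.1),
$$
|m(t)|\ge\lambda^{-1-\gamma}\big(\tfrac15-Ct\lambda^{-\gamma}\big).
$$
Given a large $t$, choose the smallest $\lambda\in2\pi\mathbb N$ with $\lambda^\gamma\ge10Ct$. Then $E(t)^{1/2}\ge c\lambda^{-1-\gamma}\ge c'\,t^{-p}$. ∎

**Remark 6.1.** If $\sigma(e)=e$, the last term in (6.1) is absent. Taking $u_0^1=\varepsilon\sin\lambda x$ and letting $\lambda\to\infty$ shows that, for every $t$, the supremum of $E(t)$ over the data (1.3) is at least $c\varepsilon^2$.
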